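\documentclass[11pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{proof}{\noindent\textbf{Proof }}{\hfill$\square$\medskip}

\begin{document}

\title{Almost everywhere reducibility in convex infinite optimization:
a characterization of nuclear Fr\'echet spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex problems on a locally convex space whose constraints are
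real-valued, depend upper semicontinuously on an index in a compact set, and
satisfy the Slater condition uniformly near some point. If the space is
nuclear, we prove that every such problem is reducible to finitely many
constraints, and enjoys Lagrangian-Haar strong duality, for almost every linear
perturbation of the objective, in the sense of prevalence. Among Fr\'echet
spaces this property characterizes nuclearity: every other Fr\'echet space
carries such a problem which is irreducible for almost every perturbation. On an
infinite-dimensional Banach space, for affine constraints indexed by $[0,1]^m$
with gradients of class $C^r$, the first behaviour always occurs if $r>m/p$ and
the second one can occur if $r<m/p$, where $p$ is the supremum of the Rademacher
types of the dual space.
\end{abstract}

\section{Introduction}

This paper deals with the \textit{convex infinite programming} (CIP) problem
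\begin{equation}
(\mathrm{P}^{z})\qquad \inf\ f(x)-\ip{z}{x}\quad\text{s.t.}\quad f_t(x)\le 0,\ \ t\in T,
\label{P}
\end{equation}
where $f$ and the $f_t$ are proper convex functions on a real locally convex
Hausdorff space $X$, and $z\in X^*$ is a linear perturbation. We write
$(\mathrm P)$ for the whole family. Dinh, Goberna, L\'opez and Volle
\cite{DGLV,DGLV2} attach to each family $\mathcal H$ of finite subsets of $T$
the \textit{relaxed Lagrangian-Haar dual}
\begin{equation*}
(\mathrm{D}^z_{\mathcal H})\qquad \sup_{H\in\mathcal H,\ \mu\in\R_+^H}\ \inf_{x\in X}
\Big\{f(x)-\ip{z}{x}+\sum_{t\in H}\mu_tf_t(x)\Big\},
\end{equation*}
and speak of $\mathcal H$-\textit{strong duality at} $z$ when
$\inf(\mathrm P^z)=\max(\mathrm D^z_{\mathcal H})$. We shall use the family
$\mathcal F(T)$ of all non-empty finite sets, which gives the usual dual
$(\mathrm D^z)$, and the families $\mathcal H_k$ of those with at most $k$
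elements. The problem is \textit{reducible at} $z$ if some finite subset of the
constraints already gives the value $\inf(\mathrm P^z)$, and
\textit{irreducible at} $z$ otherwise.

For $X=\R^n$ the classical reduction theorem says that a compact index set,
upper semicontinuity in $t$ and the Slater condition yield $\mathcal H_n$-strong
duality, and so reducibility, at every $z$ (see \cite{Bor} and
\cite[Proposition 5.105]{BS}). In general spaces, \cite[Theorems 3.1 and
5.1]{DGLV} relate reducibility to strong duality, and strong duality to the
closedness of a union of epigraphs. It remains to know when these properties
actually hold. They cannot be expected at all $z$, even for very simple linear
systems (Example \ref{ex1}), since the multipliers are measures on $T$ and there
is no Carath\'eodory theorem to shorten them. We ask on which spaces the
reduction theorem survives at \emph{almost every} $z$, in the sense of
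prevalence \cite{Chr,HSY}.

For Fr\'echet spaces the answer is: on the nuclear ones, and on no others. Call
$(\mathrm P)$ \textit{regular} if its constraints are real-valued and satisfy
the three classical assumptions, the Slater inequality being uniform near some
point (Definition \ref{regular}). On a nuclear space, such as the usual spaces
of smooth functions, holomorphic functions or distributions, every regular
problem is reducible at almost every $z$. This requires no smoothness in $t$, no
bound on the dimension of $T$, and no continuity or coercivity of $f$. On each
non-nuclear Fr\'echet space there is a regular problem, with $T=[0,1]$ and
affine constraints, which is irreducible at almost every $z$. The reduction
theorem thus behaves like the L\'evy--Steinitz rearrangement theorem, whose
validity also characterizes the nuclear Fr\'echet spaces \cite{Ban}.

Infinite-dimensional Banach spaces are never nuclear, and there we find how much
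smoothness in the index makes up for it. For affine constraints indexed by
$[0,1]^m$, the critical order of smoothness of the gradients is $m/p(X^*)$,
where $p(X^*)$ is the supremum of the Rademacher types of $X^*$. We do not
decide what happens at the critical order itself.

The closest antecedent that we know is Tsirelson's study \cite{Tsi} of the
projection of Gaussian white noise onto a convex subset of a Hilbert space,
where randomness limits the degrees of freedom of the projection independently
of the ambient dimension; see also \cite{MW}. There the objective is quadratic
and the noise is not an element of the dual space. Genericity results for
semi-infinite programming, such as \cite{JZ}, concern smooth data and finitely
many variables. The type of $X^*$ is also known to govern the no-dimensional
Helly theorems \cite{Iva,IK}, which are approximate statements, whereas
reducibility is exact. Two devices in Section 3 are borrowed: the decomposition
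of a parametric linear program into cones \cite{WW}, and the stability of the
Laplace density under $\ell_1$-bounded shifts, as exploited in differential
privacy \cite{DMNS}.

Section 2 defines regular problems and negligible sets of perturbations.
Section 3 bounds the number of multipliers under a random perturbation by an
inequality of Poisson type (Theorem \ref{poisson}). Section 4 constructs
problems which are irreducible almost everywhere (Theorem \ref{bad}). Section 5
contains the characterization of nuclearity (Theorem \ref{nuclear}) and a
consequence for countable problems (Corollary \ref{countable}). Section 6 treats
Banach spaces (Theorem \ref{banach}).

\section{Preliminaries}

Given a continuous seminorm $q$ on $X$, let $X_q$ be the completion of
$X/\ker q$. Its dual $X_q^*$ is the Banach space of those $z\in X^*$ which are
dominated by a multiple of $q$. The space $X$ is \textit{nuclear} if for each
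$q$ there is a continuous seminorm $q'\ge q$ such that the canonical map
$X_{q'}\to X_q$ is a nuclear operator. We denote by $\delta_B$ and $\sigma_B$
the indicator and the support function of $B\subset X$, by $|\cdot|_p$ the
$\ell_p$-norm of a family of real numbers, and by $\alpha^+$ the positive part
of $\alpha\in\R$. Borel subsets of $X^*$ refer to the weak$^*$ topology.

For $r>0$, a map from $[0,1]^m$ into a Banach space is \textit{of class} $C^r$
if it has continuous derivatives up to the order $d=\lceil r\rceil-1$ and those
of order $d$ are H\"older continuous with exponent $r-d$.

\subsection{Regular problems}

\begin{definition}\label{regular}
The problem $(\mathrm P)$ is regular if:\newline
$\mathrm{(a)}$ $T$ is a compact space and the convex functions $f_t$ are real-valued.\newline
$\mathrm{(b)}$ $t\mapsto f_t(x)$ is upper semicontinuous (usc) for each $x\in X$.\newline
$\mathrm{(c)}$ There are $\bar x\in\dom f$, $\kappa>0$ and a continuous seminorm
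$q$ such that $f_t(x)\le-\kappa$ whenever $t\in T$ and $q(x-\bar x)\le1$.
\end{definition}

If $X$ is a Fr\'echet space, (a) and (b) hold, and the $f_t$ are continuous,
then $\max_tf_t$ is finite, convex and lower semicontinuous, hence continuous.
In that case (c) is the ordinary Slater condition: $f_t(\bar x)<0$ for some
$\bar x\in\dom f$ and all $t$.

The \textit{number of multipliers} $N(z)$ is the least $k\ge0$ for which there
are $t_1,\dots,t_k\in T$ and $\mu\in\R^k_+$ with
\begin{equation*}
\inf(\mathrm P^z)=\inf_{x\in X}\Big\{f(x)-\ip zx+\sum_{j=1}^k\mu_jf_{t_j}(x)\Big\},
\end{equation*}
and $N(z)=+\infty$ if there is no such $k$. For $k\ge1$, $N(z)\le k$ means that
$\mathcal H_k$-strong duality holds at $z$. For integers $k\ge0$, $M\ge1$ and
$\emptyset\ne F\subset\dom f$, put
\begin{equation*}
\phi^F_{k,M}(z):=\max_{t\in T^k,\ \mu\in[0,M]^k}\ \inf_{x\in F}
\Big\{f(x)-\ip zx+\sum_{j=1}^k\mu_jf_{t_j}(x)\Big\},\qquad
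\phi_{k,M}:=\phi_{k,M}^{\dom f}.
\end{equation*}

\begin{lemma}\label{basic}
Let $(\mathrm P)$ be regular. Then:\newline
$\mathrm{(i)}$ $(\mathrm P)$ is reducible at $z$ if and only if $N(z)<+\infty$.\newline
$\mathrm{(ii)}$ The above maxima are attained, the functions $\phi^F_{k,M}$ are
weak$^*$-usc, and $\phi_{k,M}=\inf\{\phi^F_{k,M}:F\text{ finite}\}$.\newline
$\mathrm{(iii)}$ $N(z)\le k$ if and only if $\phi_{k,M}(z)\ge\inf(\mathrm P^z)$
for some $M$. In particular, $N$ is Borel.
\end{lemma}

\begin{proof}
(i) If $\inf(\mathrm P^z)=-\infty$, then $N(z)=0$ and reducibility is trivial.
Otherwise, as in \cite[Theorem 3.1]{DGLV}, one implication is weak duality and
the other is Slater's theorem for a finite subproblem.

(ii) The infimum over $F$ is jointly usc in $(z,t,\mu)$, and $(t,\mu)$ ranges
over a compact space. This gives the first two assertions. The third holds
because $\inf\max=\max\inf$ for a decreasing net of usc functions on a compact
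space.

(iii) Use (ii), weak duality, and the weak$^*$ upper semicontinuity of
$z\mapsto\inf(\mathrm P^z)$.
\end{proof}

\subsection{Almost every perturbation}

\begin{definition}
A probe is a random vector $Z$ with values in a separable closed subspace of
some $X_q^*$. A Borel set $A\subset X^*$ is shy if there is a probe $Z$ such
that $\mathbb P(z+Z\in A)=0$ for all $z\in X^*$. A property holds at almost
every $z$ if it holds outside a shy set.
\end{definition}

This is the notion of Christensen \cite{Chr} and of Hunt, Sauer and Yorke
\cite{HSY}; in finite dimensions the shy sets are the Borel sets of Lebesgue
measure zero. The union of two shy sets is shy, as one sees by adding
independent probes and using Fubini's theorem, and $X^*$ is not shy. Hence a
property and its negation cannot both hold almost everywhere.

\section{The number of multipliers}

\subsection{An illustrative example}

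The exceptional perturbations cannot be dispensed with, even in nuclear spaces.

\begin{example}\label{ex1}
Suppose that some $X^*_q$ is infinite-dimensional. Take a biorthogonal sequence
$(x_i,y_i)_{i\ge0}$ in $X\times X^*$ with $|y_i|\le2^{-i}q$. Let
$T=\{1,2,\dots,\infty\}$, $f=0$, $f_i=y_0+y_i-1$ and $f_\infty=y_0-1$. This
problem is regular. For $z=\sum_{i\ge1}2^{-i}(y_0+y_i)$ one has
$\inf(\mathrm P^z)\ge-1$, while a subproblem which omits the integer $i$ is
unbounded along $\R_+x_i$. So $(\mathrm P)$ is irreducible at $z$.
\end{example}

\subsection{An inequality of Poisson type}

We begin with linear programs. Let $g:\R^n\to\R_+$ be the maximum of finitely
many affine functions, let $A$ be a matrix with columns $a_1,\dots,a_J\in\R^n$,
and let $b\in\R^J$ satisfy $b_j>|a_j|_1$ for all $j$. For $w\in\R^n$, the problem
\begin{equation}
\min_{\mu\in\R^J_+}\ g(w-A\mu)+\ip b\mu \label{LP}
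\end{equation}
has a non-empty compact solution set. Let $\mu(w)$ be its lexicographically
least element. It is a semialgebraic, hence Borel, function of $w$ and of the
coefficients of $g$. Let $\nu(w)$ be the cardinality of $\supp\mu(w)$.

\begin{lemma}\label{cones}
For every $s>1$,
\begin{equation}
\int_{\R^n}s^{\nu(w)}e^{-(s-1)\ip b{\mu(w)}}e^{-|w|_1}\,dw\le\int_{\R^n}e^{-|w|_1}\,dw.
\label{finite}
\end{equation}
\end{lemma}

\begin{proof}
Fix $w$ and put $\mu=\mu(w)$, $S=\supp\mu$ and $u=u(w):=w-A\mu$. We claim that
\begin{equation}
\mu(u+A\mu')=\mu'\quad\text{for every }\mu'\ge0\text{ with support }S. \label{leaf}
\end{equation}
Let $\Psi(d):=(g(u-Ad)-g(u)+\ip bd,\,d_1,\dots,d_J)$. If (\ref{leaf}) fails,
$\Psi(d)$ is lexicographically negative for some $d\ge-\mu'$. By convexity, so
is $\Psi(\lambda d)$ for $0<\lambda\le1$. Since $d_j\ge0$ outside $S$, we have
$\mu+\lambda d\ge0$ for small $\lambda$, which contradicts $\mu=\mu(w)$.

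By (\ref{leaf}), $A$ is injective on $\R^S$. Put $V=A\R^S$, $K=A(0,\infty)^S$ and
$\Omega_S=\{w':\supp\mu(w')=S\}$. Again by (\ref{leaf}), $u+K\subset\Omega_S$ and
$u(\cdot)$ is constant on $u+K$. If $w'\in\Omega_S\cap(w+V)$, then $u+K$ and
$u(w')+K$ are translates, inside $w+V$, of a convex cone which is open in $V$.
So they meet, and $u(w')=u$. Consequently,
\begin{equation*}
\Omega_S\cap(w+V)=u+K.
\end{equation*}
Since $|u+sA\mu'|_1\le|u+A\mu'|_1+(s-1)\ip b{\mu'}$, integration over
$(0,\infty)^S$ gives
\begin{equation*}
\int s^{|S|}e^{-(s-1)\ip b{\mu'}-|u+A\mu'|_1}\,d\mu'
\le\int s^{|S|}e^{-|u+sA\mu'|_1}\,d\mu'=\int e^{-|u+A\mu'|_1}\,d\mu'.
\end{equation*}
By Fubini's theorem along the cosets of $V$, (\ref{finite}) holds with both
integrals restricted to $\Omega_S$; for $S=\emptyset$ this is trivial. It
remains to sum over $S$.
\end{proof}

From now on $\zeta_1,\zeta_2,\dots$ are independent random variables with the
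Laplace density $\frac12e^{-|\cdot|}$. For a regular problem we denote the
suboptimality of the Slater point by
\begin{equation*}
\Delta(z):=f(\bar x)-\ip z{\bar x}-\inf(\mathrm P^z)\in[0,+\infty].
\end{equation*}
Recall that $N(z)=0$ when $\Delta(z)=+\infty$.

\begin{theorem}[Poisson bound]\label{poisson}
Let $(\mathrm P)$ be regular, and let $(y_i)$ be a sequence in some $X^*_{q'}$
such that $Z=\sum_i\zeta_iy_i$ converges almost surely in that space. Assume
that, for some $\kappa>0$,
\begin{equation}
\sup\nolimits_i|\ip{y_i}{x-\bar x}|\le1\ \Longrightarrow\ f_t(x)\le-\kappa\ \text{ for all }t\in T.
\label{dominate}
\end{equation}
Then, for all $z\in X^*$ and $s>1$,
\begin{equation}
\mathbb E\big[s^{N(z+Z)}e^{-(s-1)\Delta(z+Z)}\big]\le1. \label{main}
\end{equation}
In particular, $(\mathrm P)$ is reducible at almost every $z$, and
\begin{equation}
\mathbb P\big(N(z+Z)\ge k,\ \Delta(z+Z)\le M\big)\le e^{-M}(eM/k)^k\qquad(0<M<k).
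\label{tail}
\end{equation}
\end{theorem}

\begin{proof}
After absorbing $z$ into $f$, translating and adding a constant, we may assume
that $z=0$, $\bar x=0$ and $f(0)=0$. Let $Y$ be the closed span of the $y_i$ in
$X^*_{q'}$. The convergence of $Z$ forces $y_i\to0$, so that
$\Lambda x:=(\ip{y_i}x)_i$ belongs to $c_0$.

\textit{Step 1: linearization.} By (\ref{dominate}), each finite convex function
$f_t$ is continuous for the seminorm $|\Lambda\cdot|_\infty$. By the Hahn--Banach
theorem, it has at each point an exact affine minorant $\ip a{\Lambda\cdot}-b$,
where $a\in\ell_1$ and $|a|_1=\sup\{\ip a{\Lambda x}:|\Lambda x|_\infty\le1\}$.
Then (\ref{dominate}) gives $b\ge|a|_1+\kappa$.

Fix a finite set $F$ with $0\in F\subset\dom f$, and $0<\varepsilon\le\kappa/2$.
The finite convex function $h:=\max_tf_t$ is continuous on the polytope $\co F$.
So there are finitely many of the above minorants, of
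$f_{t_1},\dots,f_{t_J}$ say, whose maximum exceeds $h-\varepsilon$ on $\co F$.
Truncate their slopes to the first $n$ coordinates, with $n$ so large that this
inequality persists and their values on $\co F$ change by at most $\varepsilon$.
Then add $\varepsilon$ to each. We obtain functions
$h_j=\ip{a_j}{\Lambda\cdot}-b_j$, with $a_j\in\R^n\subset\ell_1$, such that
\begin{equation}
b_j\ge|a_j|_1+\kappa/2,\qquad\text{and}\qquad
h_j\le f_{t_j}+2\varepsilon,\quad h\le\max\nolimits_jh_j\quad\text{on }\co F.
\label{cuts}
\end{equation}

\textit{Step 2: the finite problem.} Put $Z'=\sum_{i>n}\zeta_iy_i$ and
\begin{equation*}
g(w):=\max_{x\in F}\{\ip w{\Lambda x}+\ip{Z'}x-f(x)\}\ge0,\qquad w\in\R^n.
\end{equation*}
Let $\mu$ be the lexicographically least solution of (\ref{LP}) for
$w=(\zeta_1,\dots,\zeta_n)$, and let $N_{F,\varepsilon}$ be the cardinality of
its support. The value of (\ref{LP}) is
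\begin{equation*}
v=\max_{x\in F}\Big\{\ip Zx-f(x)-\sum\nolimits_j\mu_jh_j(x)\Big\}.
\end{equation*}
By linear programming duality, $v=\sum_{x\in F}\lambda_x(\ip Zx-f(x))$ for some
probability vector $\lambda$ whose barycenter satisfies $h_j\le0$ for all $j$.
This barycenter is feasible for $(\mathrm P)$ by (\ref{cuts}), and $f$ is
convex, so $v\le\Delta(Z)$. As $g\ge0$, we get $\ip b\mu\le\Delta(Z)$. Using
(\ref{cuts}) again,
\begin{equation}
\sum\nolimits_j\mu_j\le\frac{2\Delta(Z)}\kappa,\qquad
\min_{x\in F}\Big\{f(x)-\ip Zx+\sum\nolimits_j\mu_jf_{t_j}(x)\Big\}
\ge-\Big(1+\frac{4\varepsilon}\kappa\Big)\Delta(Z).
\label{approx}
\end{equation}
Moreover, Lemma \ref{cones}, applied conditionally on $Z'$, yields
\begin{equation}
\mathbb E\big[s^{N_{F,\varepsilon}}e^{-(s-1)\Delta(Z)}\big]\le1. \label{step2}
\end{equation}

\textit{Step 3: the limit.} On a separable metric space, the infimum of a family
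of usc functions is that of a countable subfamily. By Lemma \ref{basic}(ii)
there are, therefore, finite sets $0\in F_1\subset F_2\subset\dots\subset\dom f$
such that $\phi^{F_l}_{k,M}\downarrow\phi_{k,M}$ on $Y$ for all $k$ and $M$. Take
$\varepsilon_l=\kappa/(2l)$. Suppose that $\Delta(Z)$ and
$k:=\liminf_lN_{F_l,\varepsilon_l}$ are finite, and take an integer
$M>2\Delta(Z)/\kappa$. By (\ref{approx}),
$\phi^{F_l}_{k,M}(Z)\ge-(1+2/l)\Delta(Z)$ for infinitely many $l$. Hence
$\phi_{k,M}(Z)\ge-\Delta(Z)=\inf(\mathrm P^Z)$, so that $N(Z)\le k$. Thus
$N(Z)\le\liminf_lN_{F_l,\varepsilon_l}$ in all cases, and (\ref{main}) follows
from (\ref{step2}) and Fatou's lemma.

By (\ref{main}), $N(z+Z)$ is almost surely finite for each $z$, so the Borel set
$[N=+\infty]$ is shy. Markov's inequality with $s=k/M$ gives (\ref{tail}).
\end{proof}

\section{Problems which are irreducible almost everywhere}

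In this section $X$ is a Fr\'echet space, whose topology is defined by seminorms
$q_1\le q_2\le\cdots$. We consider problems of the form
\begin{equation}
\inf\ \delta_C(x)-\ip zx\quad\text{s.t.}\quad\ip{a_t}x\le1,\ \ t\in[0,1]^m, \label{L}
\end{equation}
where $C$ is non-empty, compact, convex and symmetric, and $t\mapsto a_t$ is norm
continuous with values in some $X_q^*$. They are regular, with $\bar x=0$, and
their value is finite for every $z$.

The construction rests on a simple observation. If the $l$ largest coordinates
of a vector are positive and nearly equal, its projection onto a small simplex
has at least $l$ non-zero coordinates. We produce such ties at random, in a
sequence of finite-dimensional blocks that do not interact.

\begin{definition}
Let $q$ be a continuous seminorm and $1\le p\le2$. A block system consists of:
\begin{itemize}
\item disjoint finite sets $J_1,J_2,\dots$ of positive integers, called levels,
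with cardinalities $n_j$ and weights $\tau_j\in(0,1]$ such that $\sum_j\tau_j<\infty$;
\item a division of the levels into consecutive finite groups, the $l$-th of
which has $L_l$ levels, whose union $I_l$ is called a block;
\item functionals $y_i\in X^*$, $i\in\{0\}\cup\bigcup_lI_l$, with $|y_i|\le q$, and a vector $e\in X$;
\item finite-dimensional compact convex symmetric sets $B_l\subset X$ and numbers $R_l\ge1$.
\end{itemize}
Writing $Y_l\omega:=\sum_{i\in I_l}\omega_iy_i$, we require:\newline
$\mathrm{(B1)}$ $\ip{y_0}e=1$, $\ip{y_i}e=0$ for $i\neq0$, and $y_i$ vanishes on $B_l$ if $i\notin I_l$.\newline
$\mathrm{(B2)}$ $|\omega|_p\le\sigma_{B_l}(Y_l\omega)$ for all $\omega\in\R^{I_l}$.\newline
$\mathrm{(B3)}$ For each $z\in X^*$, $\sigma_{B_l}(z)\le R_l$ for all large $l$.\newline
$\mathrm{(B4)}$ $L_l\ge8^lR_l^2$, and $n_j\tau_j^p\ge8^lR_l^2$ whenever $J_j\subset I_l$.
\end{definition}

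\begin{theorem}[Irreducibility almost everywhere]\label{bad}
Assume that the Fr\'echet space $X$ has a block system, and let $m\ge1$. Then
some problem of the form (\ref{L}) is irreducible at almost every $z$. Its map
$a:[0,1]^m\to X_q^*$ is of class $C^r$ for each $r>0$ such that
\begin{equation}
\sum\nolimits_j\tau_j\,9^{jr}(n_1\cdots n_j)^{r/m}<\infty. \label{smooth}
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1: the constraints.} Let $\psi_0:\R^m\to[-1,1]$ be smooth, equal to
$-1$ on $[0,\frac13]^m$ and to $1$ on $[\frac23,1]^m$. Put
\begin{equation*}
M_j=\lceil(n_j+1)^{1/m}\rceil\le3n_j^{1/m},\qquad\eta_0=\tfrac13,\qquad\eta_j=\eta_{j-1}/(3M_j).
\end{equation*}
Divide $[0,\eta_{j-1}]^m$ into $M_j^m$ cubes of side $3\eta_j$ and assign
distinct cubes to the indices $i\in J_j$; at least one cube is left over. Let
$\psi_i$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$,
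supported in the interior of the cube of $i$ and equal to $1$ on its central
subcube of side $\eta_j$. Extend $\psi_i$ with period $\eta_{j-1}$ in each
variable. Define
\begin{equation*}
a_t:=\psi_0(t)y_0+\sum_j\tau_j\sum_{i\in J_j}\psi_i(t)y_i.
\end{equation*}
For each $t$, at most one $\psi_i(t)$ in each level is non-zero. So the series
converges uniformly in $X_q^*$. Its $j$-th term has $C^r$-norm
$O(\tau_j\eta_j^{-r})$, so (\ref{smooth}) implies that $a$ is of class $C^r$.

The central subcubes of one level are period cells of the next one. By taking
nested cubes, we can prescribe at a single point $t$ the value $\psi_0(t)=\pm1$
and, in each level, either one index with $\psi_i(t)=1$ or the vanishing of all
the $\psi_i(t)$. Therefore
\begin{equation}
\max_t\ip{a_t}x=|\ip{y_0}x|+\sum_j\tau_j\max_{i\in J_j}\ip{y_i}x^+. \label{max}
\end{equation}

\textit{Step 2: the set $C$.} Let $B_l'$ be the sum of $B_l$ and a centered
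ellipsoid which is contained in $B_l$ and spans the same space. Then
$G_l:=\sigma_{B_l'}$ satisfies $\sigma_{B_l}\le G_l\le2\sigma_{B_l}$ and induces a
strictly convex norm on $(\spn B_l)^*$. In view of (B2), the function
$\omega\mapsto G_l(z-Y_l\omega)$ has a unique minimizer $\pi_l(z)$. It depends
only on the restriction of $z$ to $B_l$, and
\begin{equation}
\pi_l(z+Y_l\omega)=\pi_l(z)+\omega,\qquad|\pi_l(z)|_p\le G_l(Y_l\pi_l(z))\le2G_l(z).
\label{pi}
\end{equation}
For $J_j\subset I_l$ put $\beta_j=2^{-l}\tau_j/8$, and let $\bar\beta_l$ be the
least of these numbers. There is $\varepsilon_l>0$ such that
\begin{equation}
G_l(u)\le2R_l,\quad\pi_l(u)=0,\quad G_l(u-Y_ld)\le G_l(u)+\varepsilon_l|d|_2
\quad\Longrightarrow\quad|d|_2<\bar\beta_l. \label{stiff}
\end{equation}
Indeed, the first two conditions define a compact subset of $(\spn B_l)^*$. For
$u$ in this set and $|d|_2=\bar\beta_l$, the difference $G_l(u-Y_ld)-G_l(u)$ has
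a positive minimum $c$. By convexity it is at least $c|d|_2/\bar\beta_l$ when
$|d|_2\ge\bar\beta_l$. So any $\varepsilon_l<c/\bar\beta_l$ will do.

Let $C_l:=\{x\in B_l':\sum_{i\in I_l}\ip{y_i}x^2\le\varepsilon_l^2\}$. By
finite-dimensional Fenchel duality,
\begin{equation}
\sigma_{C_l}(z-Y_lv)=\min_\omega\{G_l(z-Y_l\omega)+\varepsilon_l|\omega-v|_2\}. \label{infconv}
\end{equation}
Choose $\gamma_l>0$ with $q_l\le2^{-l}$ on $\gamma_lC_l$. Then
$C:=[-2,2]e+\sum_l\gamma_lC_l$ is compact, convex and symmetric.

\textit{Step 3: the probe.} For each $l$, choose one of the $L_l$ levels of
$I_l$ uniformly at random, and then a uniformly random subset $A_l$ of this
level with $l$ elements. This is possible by (B4). With $\xi$ uniform on $[0,1]$,
let
\begin{equation*}
Z:=\xi y_0+\sum_l2^{-l}\sum_{i\in A_l}y_i.
\end{equation*}
Fix $z\in X^*$. For large $l$, (B3) and (\ref{pi}) give $G_l(z)\le2R_l$ and
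$|\pi_l(z)|_p\le4R_l$. Call such an $l$ \textit{good} if, for the chosen level
$J_j$,
\begin{equation}
|\pi_l(z)_i|\le2^{-l}/4\quad(i\in J_j),\qquad|\pi_l(z)_i|\le\beta_j\quad(i\in A_l).
\label{good}
\end{equation}
At most $(2^{l+4}R_l)^p$ coordinates of $\pi_l(z)$ exceed $2^{-l}/4$ in absolute
value, and at most $(2^{l+5}R_l/\tau_j)^p$ exceed $\beta_j$. By (B4) and
$p\le2$, the probability that (\ref{good}) fails is at most
$(4^4+4^5l)2^{-l}$. By the Borel--Cantelli lemma, almost surely all large $l$ are
good. Also, $\tilde z:=z+Z$ satisfies $\ip{\tilde z}e\ne0$ almost surely. We
show that these two facts imply $N(\tilde z)=+\infty$.

\textit{Step 4: no finite multiplier exists.} Suppose that $H$ is finite and
$\mu\in\R_+^H$ realizes strong duality at $\tilde z$. Put
\begin{equation*}
\theta=\sum_{t\in H}\mu_t,\qquad v_0=\sum_{t\in H}\mu_t\psi_0(t),\qquad
v_i=\tau_j\sum_{t\in H}\mu_t\psi_i(t)\quad(i\in J_j).
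\end{equation*}
Then $v$ has at most $|H|$ non-zero coordinates in each level, and
\begin{equation}
|v_0|\le\theta,\qquad v_i\ge0\quad(i\neq0),\qquad\sum\nolimits_{i\in J_j}v_i\le\theta\tau_j\quad\text{for all }j.
\label{feas}
\end{equation}
By (B1), strong duality says that $\Delta(\tilde z)$ equals
\begin{equation}
\theta+\sigma_C\Big(\tilde z-\sum_iv_iy_i\Big)
=\theta+2|\ip{\tilde z}e-v_0|+\sum_l\gamma_l\sigma_{C_l}(\tilde z-Y_lv^l),
\label{cost}
\end{equation}
where $v^l$ is the restriction of $v$ to $I_l$. For any pair $(\theta',v')$
satisfying (\ref{feas}), formula (\ref{max}) gives $\sum_iv_i'\ip{y_i}x\le\theta'$
at every feasible $x$. So the value of (\ref{cost}) at $(\theta',v')$ is at least
$\Delta(\tilde z)$. Thus $(\theta,v)$ minimizes (\ref{cost}) subject to
(\ref{feas}). It follows that $\theta>0$, since the zero pair is improved by
taking $v_0'=\ip{\tilde z}e$ and $\theta'=|v_0'|$.

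Take a good $l$ with $l>|H|$ and $l2^{-l}<\theta$. Let $J_j$ be the chosen level,
and let $\omega$ attain the minimum in (\ref{infconv}) for $\tilde z$ and $v^l$.
Then $(\omega,v^l)$ jointly minimizes
$G_l(\tilde z-Y_l\omega)+\varepsilon_l|\omega-v^l|_2$, with $v^l$ subject to
(\ref{feas}). Comparing $\omega$ with $\pi_l(\tilde z)$, we see that
$u=\tilde z-Y_l\pi_l(\tilde z)$ and $d=\omega-\pi_l(\tilde z)$ satisfy the third
condition in (\ref{stiff}). They satisfy the first two because, by (B1) and
(\ref{pi}),
\begin{equation*}
\pi_l(\tilde z)=\pi_l(z)+2^{-l}\mathbf 1_{A_l},\qquad G_l(u)=G_l(z-Y_l\pi_l(z))\le2R_l.
\end{equation*}
Hence $|d|_2<\beta_j\le2^{-l}/8$, and (\ref{good}) gives
\begin{equation}
|\omega_i-2^{-l}|\le2\beta_j\quad(i\in A_l),\qquad
\omega_i\le\tfrac38\,2^{-l}\quad(i\in J_j\setminus A_l). \label{tie}
\end{equation}

On the other hand, $(v_i)_{i\in J_j}$ is the Euclidean projection of
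$(\omega_i)_{i\in J_j}$ onto the simplex defined in (\ref{feas}). So there is
$\lambda\ge0$ such that $v_i=(\omega_i-\lambda)^+$ on $J_j$, and
$\sum_{J_j}v_i=\theta\tau_j$ if $\lambda>0$. Since $l>|H|$, we have $v_i=0$ for
some $i\in A_l$. Therefore $\lambda\ge2^{-l}-2\beta_j\ge\frac342^{-l}$. By
(\ref{tie}), $v_i=0$ on $J_j\setminus A_l$ and $v_i\le4\beta_j$ on $A_l$. Thus
$\theta\tau_j\le4l\beta_j<l2^{-l}\tau_j$, contrary to the choice of $l$.

We have proved that $\mathbb P(N(z+Z)<+\infty)=0$ for every $z$, and Lemma
\ref{basic} concludes the proof.
\end{proof}

\section{Reducibility and nuclearity}

To find block systems in non-nuclear spaces we need some facts from operator
theory. For a bounded operator $S:V\to V'$ between Banach spaces, the
approximation numbers and the Weyl numbers are
\begin{equation*}
\alpha_n(S):=\inf\{\|S-R\|:\operatorname{rank}R<n\},\qquad
w_n(S):=\sup\{\alpha_n(SU):U:\ell_2\to V,\ \|U\|\le1\}.
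\end{equation*}
\begin{itemize}
\item[(F1)] $w_{n+k-1}(SS')\le w_n(S)w_k(S')$, and the nuclear norm of $S$ is at
most an absolute constant times $\sum_n\alpha_n(S)$ \cite[Chapter 2]{Pie2}.
\item[(F2)] The product of two $2$-summing operators is nuclear \cite[Theorem 5.31]{DJT}.
\item[(F3)] If $8$ divides $n$ and $\Pi$ is an orthogonal projection of rank
$n/2$ in $\R^n$, there is a set of $n/8$ coordinates such that
$|\Pi\omega|_2^2\ge|\omega|_2^2/8$ for all $\omega$ supported on it. This is the
restricted invertibility theorem of Bourgain and Tzafriri, in the form of
\cite[Theorem 2]{SS} with $\epsilon=1/2$.
\end{itemize}

\begin{lemma}\label{nonnuclear}
If $X$ is not nuclear, it has a continuous seminorm $q$ with the following
property. For each continuous seminorm $q'$ and each finite set $W\subset X_q^*$,
there are arbitrarily large $d$ and biorthogonal systems $(x_i,y_i)_{i\le d}$ in
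$X\times X^*$ such that $W$ annihilates the $x_i$, $|y_i|\le q$, and
\begin{equation*}
q'\Big(\sum\nolimits_i\omega_ix_i\Big)\le d^{1/9}|\omega|_2\quad\text{for all }\omega\in\R^d.
\end{equation*}
\end{lemma}

\begin{proof}
Suppose that for every $q$ there is $q'\ge q$ such that the Weyl numbers of
$X_{q'}\to X_q$ are $O(n^{-1/20})$. By (F1), a composition $S$ of forty such maps
has $w_n(S)=O(n^{-2})$, and the operators $SU$ with $U$ defined on $\ell_2$ and
$\|U\|\le1$ have uniformly bounded nuclear norms. So $S$ is $2$-summing, and $X$
is nuclear by (F2). Hence there is $q$ for which the estimate fails for every
$q'\ge q$.

We may assume that $q'\ge q$. Let $S:X_{q'}\to X_q$ be the canonical map. Since
the Weyl numbers decrease, there are arbitrarily large $n=8d\ge|W|$ and operators
$U:\ell_2\to X_{q'}$, $\|U\|\le1$, such that
$\alpha_{2n}(SU)>\lambda:=n^{-1/20}$. Then $SU$ has norm greater than $\lambda$
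on every closed subspace of codimension less than $2n$.

Let $P$ be the orthogonal projection onto $V:=((SU)^*W)^\perp$. For
$i=1,\dots,n$, choose successively a unit vector $u_i\in V$ orthogonal to
$h_1,\dots,h_{i-1}$ and a functional $y_i$ with $|y_i|\le q$ and
$\ip{y_i}{SUu_i}>\lambda$, and put $h_i=P(SU)^*y_i$. Then $|h_i|_2\le1$, and the
distance from $h_i$ to the span of its predecessors is at least
$\ip{h_i}{u_i}>\lambda$. So the singular values $s_1\ge\dots\ge s_n$ of
$\omega\mapsto\sum_i\omega_ih_i$ satisfy $\prod_is_i\ge\lambda^n$ and
$\sum_is_i^2\le n$. By the arithmetic-geometric mean inequality,
$s_1\cdots s_{n/2}\le2^{n/4}$, whence $s_{n/2}\ge\lambda^2/\sqrt2$. Apply (F3) to
the projection onto the span of the first $n/2$ right singular vectors. After
renumbering,
\begin{equation*}
\Big|\sum\nolimits_{i\le d}\omega_ih_i\Big|_2\ge\frac{\lambda^2}4|\omega|_2\quad\text{for all }\omega\in\R^d.
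\end{equation*}
The basis $(h_i')$ of $\spn\{h_1,\dots,h_d\}\subset V$ which is dual to $(h_i)$
therefore satisfies $|\sum_i\omega_ih_i'|_2\le4(8d)^{1/10}|\omega|_2$, and
$4(8d)^{1/10}<d^{1/9}$ for large $d$. The vectors $x_i=Uh_i'$ have all the
required properties, except that they lie in $X_{q'}$. A dense linear subspace
is dense in each closed affine subspace of finite codimension. So we can
approximate them by elements of $X$ on which $y_1,\dots,y_d$ and the members of
$W$ take the same values.
\end{proof}

\begin{theorem}[Reducibility and nuclearity]\label{nuclear}
Let $X$ be a locally convex Hausdorff space, and consider the following
statements:\newline
$\mathrm{(i)}$ $X$ is nuclear.\newline
$\mathrm{(ii)}$ For every regular problem on $X$ and almost every $z\in X^*$,
$\mathcal H_k$-strong duality holds at $z$ for some $k=k(z)$.\newline
$\mathrm{(iii)}$ Every regular problem on $X$ is reducible at almost every $z\in X^*$.\newline
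$\mathrm{(iv)}$ No problem on $X$ of the form (\ref{L}), with $m=1$, is
irreducible at almost every $z\in X^*$.\newline
Then $\mathrm{(i)}\Rightarrow\mathrm{(ii)}\Leftrightarrow\mathrm{(iii)}\Rightarrow\mathrm{(iv)}$.
If $X$ is a Fr\'echet space, the four statements are equivalent.
\end{theorem}

\begin{proof}
$[\mathrm{(i)}\Rightarrow\mathrm{(ii)}]$ The topology of a nuclear space is
defined by Hilbertian seminorms, and each of them is dominated by another one for
which the canonical map is Hilbert--Schmidt \cite{Pie1}. So we may assume that
the seminorm $q$ in Definition \ref{regular} is Hilbertian. Composing six
Hilbert--Schmidt maps, we find $q'$ such that $X_{q'}\to X_q$ has singular values
$s_i\le ci^{-3}$. Thus $q(x)^2=\sum_is_i^2\ip{u_i}x^2$, where $|u_i|\le q'$. For
$y_i:=2ci^{-2}u_i$ we get
\begin{equation*}
q(x)^2\le\sum\nolimits_i\frac{\ip{y_i}x^2}{4i^2}\le\sup\nolimits_i\ip{y_i}x^2,
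\end{equation*}
which gives (\ref{dominate}). The series $\sum_i\zeta_iy_i$ converges absolutely
in $X^*_{q'}$, almost surely. So Theorem \ref{poisson} applies.

$[\mathrm{(ii)}\Leftrightarrow\mathrm{(iii)}\Rightarrow\mathrm{(iv)}]$ Use Lemma
\ref{basic}(i) and the fact that two shy sets do not cover $X^*$.

$[\mathrm{(iv)}\Rightarrow\mathrm{(i)}]$ Let $X$ be a non-nuclear Fr\'echet
space. By Theorem \ref{bad}, it suffices to construct a block system. Take $p=2$
and the seminorm $q$ of Lemma \ref{nonnuclear}. Choose $x_0=e$ and $y_0$ with
$|y_0|\le q$ and $\ip{y_0}e=1$. Suppose that a biorthogonal system $(x_i,y_i)$ has
been chosen for $i\in I:=\{0\}\cup I_1\cup\dots\cup I_{l-1}$. Let
$Qx=\sum_{i\in I}\ip{y_i}xx_i$, and let $c\ge1$ satisfy $q(x-Qx)\le cq(x)$ for
all $x$.

Apply Lemma \ref{nonnuclear} with $q'=q_l$ and $W=\{y_i:i\in I\}$, and denote the
resulting $d$ pairs by $(x_i',y_i')$. The pairs
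\begin{equation*}
x_i:=cx_i',\qquad y_i:=c^{-1}y_i'\circ(\mathrm{Id}-Q),
\end{equation*}
labelled with new indices, extend the biorthogonal system and satisfy
$|y_i|\le q$. Put
\begin{equation*}
R_l=lcd^{1/9},\qquad L_l=\lceil8^lR_l^2\rceil.
\end{equation*}
We take $d$ so large that $4^lL_l^4\le d$, which is possible because
$L_l^4=O(d^{8/9})$ as $d\to\infty$. From the new indices form $L_l$ levels, each
of cardinality $n_j=4^lL_l^3$ and weight $\tau_j=2^{-l}/L_l$, and discard the
remaining indices. Finally, let
$B_l=\{\sum_{i\in I_l}\omega_ix_i:|\omega|_2\le1\}$.

Then $\sum_j\tau_j=1$, (B1) and (B2) follow from biorthogonality, and (B4) from
$n_j\tau_j^2=L_l$. Every $z\in X^*$ satisfies $|z|\le lq_l$ for large $l$, and
$q_l\le cd^{1/9}$ on $B_l$. This gives (B3).
\end{proof}

\begin{remark}
Reducibility is trivial at those $z$ for which $\inf(\mathrm P^z)=-\infty$. Since
the problems (\ref{L}) always have a finite value, Theorem \ref{nuclear} remains
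true if $\mathrm{(ii)}$ and $\mathrm{(iii)}$ are restricted to regular problems
whose value is finite at every $z$.
\end{remark}

\begin{example}
Let $X$ be the nuclear space of tempered distributions on $\R^n$, so that $X^*$
is the Schwartz space $\mathcal S$. Let $f(x)=\frac12\|x\|_{L^2}^2$ on $L^2$ and
$f=+\infty$ elsewhere, and let $T$ be any compact subset of $\mathcal S$. By
Theorem \ref{nuclear}, for almost every $z\in\mathcal S$ the $L^2$-projection of
$z$ onto $\{x:\ip tx\le1,\ t\in T\}$ is also its projection onto the
intersection of finitely many of these half-spaces.
\end{example}

Because (\ref{main}) does not involve the number of constraints, it also applies
to countable problems without compactness. Their dual need not be solvable, but
its value can be approached with a bounded number of multipliers.

\begin{corollary}[Countable problems]\label{countable}
Let $X$ be nuclear and $T=\N$, and let the $f_t$ be real-valued and satisfy
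condition $\mathrm{(c)}$ of Definition \ref{regular}. Then, for almost every $z$,
there is $k$ such that $\sup(\mathrm D^z_{\mathcal H_k})=\sup(\mathrm D^z)$.
\end{corollary}

\begin{proof}
Let $N_n$ and $\Delta_n$ refer to the subproblem $(\mathrm P_n)$ with the first
$n$ constraints. By Slater's theorem,
$\inf(\mathrm P_n^z)\uparrow\sup(\mathrm D^z)$. If this limit is $-\infty$, any
$k$ works. If $\liminf_nN_n(z)\le k$, then
$\sup(\mathrm D^z_{\mathcal H_k})\ge\inf(\mathrm P_n^z)$ for infinitely many $n$,
and $k$ works. So the exceptional $z$ lie in the Borel set where
$\lim_n\Delta_n<+\infty$ and $N_n\to\infty$. The probe constructed in the proof
of Theorem \ref{nuclear} satisfies (\ref{main}) for every $(\mathrm P_n)$, so
this set is shy by Fatou's lemma.
\end{proof}

\section{Reducibility in Banach spaces}

A Banach space $V$ has \textit{type} $p\in[1,2]$ if there is $c$ such that
$\mathbb E\|\sum_i\pm v_i\|^p\le c\sum_i\|v_i\|^p$ for all finite families in
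$V$, the signs being independent and symmetric. Let $p(V)$ be the supremum of the
types of $V$. By the Maurey--Pisier theorem \cite{MP}, if $V$ is
infinite-dimensional, then for every $d$ there are $v_1,\dots,v_d\in V$ with
\begin{equation}
\tfrac12|\omega|_{p(V)}\le\Big\|\sum\nolimits_i\omega_iv_i\Big\|\le|\omega|_{p(V)}
\quad\text{for all }\omega\in\R^d. \label{MP}
\end{equation}

\begin{theorem}[Critical smoothness]\label{banach}
Let $X$ be an infinite-dimensional Banach space, $p=p(X^*)$, $T=[0,1]^m$ and $r>0$.\newline
$\mathrm{(i)}$ Let $r>m/p$. Assume that $f$ is proper and convex,
$f_t=a_t-b_t$ with $a:T\to X^*$ of class $C^r$ and $b:T\to\R$ lower
semicontinuous, and $f_t(\bar x)<0$ for some $\bar x\in\dom f$ and all $t$. Then
$(\mathrm P)$ is reducible, and $\mathcal F(T)$-strong duality holds, at almost
every $z$.\newline
$\mathrm{(ii)}$ Let $r<m/p$. Then there is a problem of the form (\ref{L}), with
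$a$ of class $C^r$, which is irreducible at almost every $z$.
\end{theorem}

\begin{proof}
(i) The problem is regular. Put $2\kappa=-\max_tf_t(\bar x)>0$, and choose a type
$p'$ of $X^*$ with $rp'>m$. For a dyadic cube $Q\subset T$ of side $2^{-j}$, with
lower corner $t_Q$, let $P_Q$ be the Taylor polynomial of $a$ at $t_Q$ of degree
$\lceil r\rceil-1$. Then $\|a-P_Q\|=O(2^{-jr})$ on $Q$. Let $Q'$ be the parent of
$Q$, with $P_{Q'}=0$ if $j=0$, and write
\begin{equation*}
P_Q(t)-P_{Q'}(t)=\sum\nolimits_\beta\big(2^j(t-t_Q)\big)^\beta c_{Q,\beta},
\end{equation*}
where $\beta$ runs over the $D$ multi-indices of order at most $\lceil r\rceil-1$.
By the equivalence of norms on scalar polynomials of bounded degree,
$\|c_{Q,\beta}\|=O(2^{-jr})$. Put $y_{Q,\beta}=2D(j+1)^2c_{Q,\beta}/\kappa$.
Summing along a chain of dyadic cubes which contain $t$, we get
\begin{equation*}
|\ip{a_t}x|\le\kappa\sup\nolimits_{Q,\beta}|\ip{y_{Q,\beta}}x|,
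\end{equation*}
so (\ref{dominate}) holds. Moreover,
\begin{equation*}
\sum\nolimits_{Q,\beta}\|y_{Q,\beta}\|^{p'}\le c\sum\nolimits_j(j+1)^{2p'}2^{j(m-rp')}<\infty.
\end{equation*}
Enumerate these vectors as $(y_i)$. The $\zeta_i$ are symmetric and $X^*$ has
type $p'$, so $\sum_i\zeta_iy_i$ converges in $L^{p'}$. It therefore converges
almost surely \cite[Theorem 2.4]{LT}, and Theorem \ref{poisson} applies.

(ii) We construct a block system with exponent $p$ and $q=\|\cdot\|$. Choose unit
vectors $e$ and $y_0$ with $\ip{y_0}e=1$, and suppose that the first $l-1$ blocks
are given. Let $V$ be the span of $e,B_1,\dots,B_{l-1}$. By (B1) and (B2), the
functionals $y_i$ chosen so far are linearly independent on $V$. So there is a
bounded operator $Q:X\to V$ with $y_i\circ Q=y_i$ for all of them. Put
$R_l=4l\|\mathrm{Id}-Q\|\ge1$ and $L_l=\lceil8^lR_l^2\rceil$. For the next $L_l$
levels, choose the cardinalities $n_j$ one after another, and set
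\begin{equation*}
\tau_j=2^{-j}9^{-jr}(n_1\cdots n_j)^{-r/m}.
\end{equation*}
Since $pr<m$, each $n_j$ can be taken so large that $n_j\tau_j^p\ge8^lR_l^2$.
This ensures (B4) and (\ref{smooth}).

The annihilator $V^\perp$ has finite codimension in $X^*$, so $p(V^\perp)=p$.
Choose $y_i\in V^\perp$, $i\in I_l$, as in (\ref{MP}). Then choose a finite
symmetric subset $S$ of the unit ball of $X$ such that
$\sigma_S\ge\frac12\|\cdot\|$ on their span, and put
$B_l=4\co(\mathrm{Id}-Q)S$. The old functionals vanish on $B_l$ and the new ones
on $V$, which gives (B1). Next,
$\sigma_{B_l}(Y_l\omega)=4\sigma_S(Y_l\omega)\ge|\omega|_p$, which is (B2).
Finally, $\sigma_{B_l}(z)\le R_l$ as soon as $l\ge\|z\|$, which is (B3). Theorem
\ref{bad} concludes the proof.
\end{proof}

\begin{remark}
The critical order is $m\max\{\frac12,1-\frac1s\}$ for $X=L^s(0,1)$ with
$1<s<\infty$. It is $m$ for $L^1(0,1)$ and for $C[0,1]$. Theorem \ref{banach}
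makes no assertion for $r=m/p$.
\end{remark}

\begin{example}
Let $x\in X=L^2(0,1)$ control the state $y$ through $y''=x$, $y(0)=y'(0)=0$, and
impose $y(t)\le b_t$ on $[0,1]$, with $b$ continuous. Here $a_t=(t-\cdot)^+$ is
Lipschitz in $t$, and $1>m/p=\frac12$. Let $f$ be any proper convex cost,
possibly including constraints on the control, which is finite at some strictly
feasible control. By Theorem \ref{banach}(i), for almost every linear term added
to $f$, the optimal value is unchanged when the state constraint is imposed only
at finitely many suitable instants.
\end{example}

\end{document}
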